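# More smoothing can slow down the multigrid V-cycle: convergence estimates for measurable scalar coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the Galerkin V-cycle for linear finite elements depends on the number $m$ of smoothing steps when the scalar diffusion coefficient is only measurable, with contrast $\kappa$. Let $\gamma$ be the contraction number in the energy norm. For Richardson, damped Jacobi and symmetric Gauss–Seidel smoothing with $1\le m\le\kappa^2$, the supremum of $1/(1-\gamma)$ over all coefficients and numbers of levels has exact order $\kappa\sqrt m$. Thus it grows with the number of smoothing steps. For $m>\kappa^2$ it lies between $c\kappa^2$ and $C\kappa^2\log(2m)$. For each $\kappa$, a single two-valued coefficient gives the lower bounds on uniform meshes with sufficiently many levels. The upper bounds also hold for local smoothing on meshes with arbitrary hanging nodes. For the variable V-cycle, the worst-case contraction number is at least $\big((\kappa^2-1)/(\kappa^2+1)\big)^2$, whereas one step per level always gives $\gamma\le1-c/\kappa$. A similar lower bound holds for overlapping Schwarz smoothers whose subdomains scale with the mesh size.

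## 1. Introduction

Classical multigrid theory rewards an increase in the number $m$ of smoothing steps. Under full elliptic regularity, Braess and Hackbusch [5] bounded the contraction number of the V-cycle by $C/(C+m)$; see [12] for polynomial smoothers. Under partial regularity, Brenner [9] obtained the bound $Cm^{-\alpha}$. Bramble and Pasciak [6] proved uniform convergence under partial regularity for the variable V-cycle, which doubles the number of steps on each coarser level.

Without regularity, Bramble, Pasciak, Wang and Xu [8] proved the bound $1-c/J$ for $J$ levels. The level-independent estimates in [7, 16] require some smoothness of the coefficient. These results do not describe the dependence on $m$.

That question was taken up by Aulisa, Bornia, Calandrini and Capodaglio [2]. Their bound is $1/(1+2m(1-\delta))$, where $\delta$ is the contraction number of the smoother alone. It is effective for their successive subspace correction (SSC) smoothers, which contain a coarse solve. For a point smoother, $1-\delta$ tends to zero with the mesh size, so the bound gives no uniform information.

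It has long been known that linear interpolation is poorly suited to strongly varying coefficients [1, 10]. Experiments in [18] show that extra smoothing helps little when the jumps are large. The recent divergence examples in [15] concern cell-centred discretizations, whereas the Galerkin cycle considered here always converges.

This work shows that, without regularity, extra smoothing can increase the number of cycles by an unbounded factor. Consider linear elements for $-\operatorname{div}(\theta\nabla u)=f$, with $\theta$ scalar and measurable and $\kappa^{-1}\le\theta\le1$. Let $\gamma_J$ be the contraction number and put $\mathcal C_J=1/(1-\gamma_J)$. For the usual point smoothers we prove

$$
c\,\kappa\min\{\sqrt m,\ \kappa\}\ \le\ \sup_{\theta,\,J}\ \mathcal C_J\ \le\ C\,\kappa\min\{\sqrt m,\ \kappa\log(2m)\}. \tag{1}
$$

The two sides have the same order for $m\le\kappa^2$. The upper bound also covers local smoothing on meshes with arbitrary hanging nodes. For the variable V-cycle we prove

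$$
\sup_{\theta,\,J}\ \mathcal C_J\ \ge\ \tfrac14(\kappa+\kappa^{-1})^2 .
$$

Hence the variable cycle is at least quadratic in the contrast, while the cycle with one step per level is linear. These are worst-case statements, and the examples use many levels.

The proofs build on several known tools. Lemma 1 is a form of the Xu–Zikatanov identity [17]. The lower bound uses the classical corrector of a layered medium and the extremal sequence for Hardy's inequality. The upper bound uses the Bellman function method and Carleson's embedding theorem [13], with an entropy sum of the kind familiar from the theory of weights [11].

Section 2 describes the algorithm and gives a variational formula for $\mathcal C_J$. Section 3 introduces the model problem and the smoothers. Section 4 proves the lower bounds for uniform refinement and the upper bound for local refinement. Section 5 contains the conclusions.

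## 2. The multigrid algorithm

Let $V_0\subset\dots\subset V_J$, $J\ge1$, be finite-dimensional spaces with inner product $a(\cdot,\cdot)$ and norm $\|\cdot\|_E$. Let $P_k$ be the $a$-orthogonal projection onto $V_k$. Smoothing on level $k$ acts on a subspace $W_k$ such that $V_k=V_{k-1}+W_k$. Its error operator is $S_k:V_k\to V_k$.

**Algorithm 1 (V-cycle).** On level $0$, solve exactly. On level $k\ge1$:

1. Perform $m_k\ge1$ smoothing steps.
2. Correct by one cycle on level $k-1$, applied to the Galerkin residual equation with initial value zero.
3. Perform $m_k$ smoothing steps.

With $K_k=S_k^{m_k}$, the error operators are

$$
E_0=0,\qquad E_k=K_k\big[I-(I-E_{k-1})P_{k-1}\big]K_k. \tag{2}
$$

We write $\gamma_J=\|E_J\|_E$ and $\mathcal C_J=1/(1-\gamma_J)$.

### 2.1. Convergence analysis

**Assumption 1.** The operator $S_k$ is $a$-symmetric, $0\le S_k\le I$, and the range of $I-S_k$ is $W_k$.

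Under this assumption $E_k$ is symmetric and positive semidefinite. Define

$$
D_k=(I-K_k^2)^{1/2},\qquad b_k(w)=a\big((I-S_k)^{-1}w,w\big)\quad(w\in W_k).
$$

Inverses of $I-S_k$ and $D_k$ are always taken on $W_k$.

A *chain* for $v\in V_J$ is a sequence $v_k\in V_k$ with $v_J=v$ and $v_k-v_{k-1}\in W_k$. Every $v$ has a chain. A chain determines unique elements $\eta_k\in W_k$, and a *cost* $X$, through

$$
v_k=K_kv_{k-1}+D_k\eta_k,\qquad X=\|v_0\|_E^2+\sum_{k=1}^J\|\eta_k\|_E^2. \tag{3}
$$

**Lemma 1.** Under Assumption 1 we have $\gamma_J<1$, and $\mathcal C_J$ is the least constant such that every $v\in V_J$ has a chain with $X\le\mathcal C_J\|v\|_E^2$.

*Proof.* Given $u_J=u$, put $u_{k-1}=P_{k-1}K_ku_k$ and

$$
\mathcal Du=(u_0,D_1u_1,\dots,D_Ju_J)\in V_0\times W_1\times\dots\times W_J.
$$

By (2) and induction, $I-E_J=\mathcal D^*\mathcal D$. The recursion (3) gives

$$
a(v_k,u_k)=a(v_{k-1},u_{k-1})+a(\eta_k,D_ku_k),
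$$

so $\mathcal D^*(v_0,\eta_1,\dots,\eta_J)=v_J$. Hence $\mathcal D^*$ is onto, and the least cost of a chain for $v$ is $a((\mathcal D^*\mathcal D)^{-1}v,v)$. ∎

**Lemma 2.** Under Assumption 1, every $w\in W_k$ satisfies

$$
\|K_kD_k^{-1}w\|_E^2\ \le\ \frac{b_k(w)}{2m_k}\ \le\ \|D_k^{-1}w\|_E^2
=\|w\|_E^2+\|K_kD_k^{-1}w\|_E^2\ \le\ b_k(w). \tag{4}
$$

*Proof.* Diagonalize $S_k$ on $W_k$. For $0\le s<1$,

$$
2m\,s^{2m}(1-s)\le1-s^{2m}\le2m(1-s),\qquad 1-s\le1-s^{2m}.\qquad∎
$$

**Lemma 3.** Under Assumption 1, every chain satisfies

$$
\big\|\eta_k-D_k^{-1}(v_k-v_{k-1})\big\|_E\le\|D_kv_{k-1}\|_E. \tag{5}
$$

Moreover, with $\xi_k=D_kv_{k-1}-K_k\eta_k$,

$$
\|v_k\|_E^2\le X,\qquad \sum_{k=1}^J\|\xi_k\|_E^2=X-\|v\|_E^2, \tag{6}
$$

and for all $w\in W_k$,

$$
a(v_{k-1},w)\le\|\xi_k\|_E\Big(\|w\|_E^2+\frac{b_k(w)}{2m_k}\Big)^{1/2}+\|\eta_k\|_E\Big(\frac{b_k(w)}{2m_k}\Big)^{1/2}. \tag{7}
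$$

*Proof.* The vector on the left of (5) equals $(I+K_k)^{-1}D_kv_{k-1}$, and $K_k\ge0$. Since $K_k$ and $D_k$ commute and $K_k^2+D_k^2=I$,

$$
\|v_k\|_E^2+\|\xi_k\|_E^2=\|v_{k-1}\|_E^2+\|\eta_k\|_E^2.
$$

Summation gives (6). Finally, $a(v_{k-1},w)=a(\xi_k+K_k\eta_k,D_k^{-1}w)$, so (7) follows from (4). ∎

## 3. Model problem and SSC smoothers

### 3.1. Finite element discretization

Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded Lipschitz polytope, and let

$$
a(u,v)=\int_\Omega\theta\,\nabla u\cdot\nabla v\qquad(u,v\in H_0^1(\Omega)),\qquad \kappa^{-1}\le\theta\le1.
$$

The scalar function $\theta$ is only assumed measurable. The $L^2$ norm is written $\|\cdot\|$.

Fix a conforming simplicial mesh $\mathcal U_0$ with ordered vertices, and put $h_k=2^{-k}$. Let $\mathcal U_k$ be its $k$th uniform Freudenthal refinement [3]. That is, each initial cell is identified affinely with $\{1\ge y_1\ge\dots\ge y_n\ge0\}$ and cut by the hyperplanes $y_i\in h_k\mathbb Z$ and $y_i-y_l\in h_k\mathbb Z$. In the plane this is midpoint refinement. The meshes are nested, conforming and uniformly shape regular.

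Let $U_k\subset H_0^1(\Omega)$ be the space of continuous piecewise linear functions on $\mathcal U_k$, and let $I_k$ be nodal interpolation. Let $\theta_k$ be the function whose value on each cell of $\mathcal U_k$ is the mean of $\theta$ on that cell.

**Definition 1 (Multigrid spaces).** Let $\overline\Omega=\Omega_0\supset\Omega_1\supset\dots\supset\Omega_J$, where $\Omega_k$ is a union of closed cells of $\mathcal U_{k-1}$, and put $\Omega_{J+1}=\emptyset$. Set $\mathcal T_0=\mathcal U_0$. Obtain $\mathcal T_k$ by refining the cells of $\mathcal T_{k-1}$ that lie in $\Omega_k$. Define

$$
V_k=\{v\in U_k:\ v\text{ is affine on each cell of }\mathcal T_k\},\qquad
W_k=\{v\in U_k:\ \operatorname{supp}v\subset\Omega_k\}.
$$

The number of hanging nodes is unrestricted. The splitting $v=I_{k-1}v+(v-I_{k-1}v)$ shows that $V_k=V_{k-1}+W_k$. *Uniform refinement* is the case $\Omega_J=\overline\Omega$, in which $V_k=W_k=U_k$.

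### 3.2. Conditions on the smoother

**Assumption 2.** There are $C_1>0$ and $\rho\ge1$ such that, for all $k$ and $w\in W_k$,

$$
b_k(w)\le C_1\big(\|w\|_E^2+(\rho h_k)^{-2}\|w\|^2\big).
$$

**Assumption 3.** There is $c_1>0$ such that, for all $k$ and $w\in W_k$,

$$
b_k(w)\ge c_1h_k^{-2}\int_\Omega\theta_kw^2.
$$

By a *point smoother* we mean one of the following iterations on $W_k$:

- symmetric Gauss–Seidel, in any ordering;
- Jacobi with a fixed damping factor in $(0,1/(n+1)]$;
- Richardson in the $L^2$ inner product, with step a fixed multiple of $h_k^2$ small enough that $S_k\ge0$ for $\theta=1$.

By a *Schwarz smoother of width $\rho$* we mean, for uniform refinement, a forward and a backward sweep of exact solves on mesh-aligned subdomains. These have diameter at most $C\rho h_k$ and boundedly many neighbours. They carry a partition of unity with gradients at most $C/(\rho h_k)$.

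**Lemma 4.** Point smoothers satisfy Assumptions 1–3 with $\rho=1$ and with $C_1,c_1$ independent of $\theta$, $\kappa$, $J$ and the sets $\Omega_k$. Schwarz smoothers of width $\rho$ satisfy them with $C_1$ independent of $\theta,\kappa,J,\rho$, and with $c_1=c/(\kappa\rho^2)$.

*Proof.* Let $P^i$ be the $a$-orthogonal projections onto the subspaces that are relaxed. Suppose each of these is orthogonal to all but at most $d_0$ of the subspaces. The corrections $z_i$ in a forward sweep applied to $u$ satisfy

$$
P^iu=\sum_{l\le i}P^iz_l,\qquad a((I-S_k)u,u)=\sum_i\|z_i\|_E^2.
$$

The first identity gives

$$
\sum_i\|P^iu\|_E^2\le d_0^2\sum_i\|z_i\|_E^2,\qquad \sum_ia(P^iu,z_i)\ge\tfrac12\sum_i\|z_i\|_E^2.
$$

Therefore $d_0^{-2}\sum_iP^i\le I-S_k\le4\sum_iP^i$. The backward sweep is the adjoint of the forward sweep, so $S_k\ge0$ and Assumption 1 holds. Also $b_k(w)$ is equivalent to

$$
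a\Big(\big(\textstyle\sum_iP^i\big)^{-1}w,w\Big)=\min_{\sum_i w_i=w}\ \sum_i\|w_i\|_E^2,
$$

where $w_i$ lies in the range of $P^i$. The same conclusions hold for damped Jacobi, since $\sum_iP^i\le(n+1)I$ for nodal subspaces.

For nodal subspaces, the last expression is equivalent to $h_k^{-2}\int\theta_kw^2$, by scaling on each cell. For overlapping subdomains, interpolating the products of $w$ with the partition of unity gives Assumption 2. Friedrichs' inequality on the subdomains gives Assumption 3. For Richardson, $b_k(w)$ is a fixed multiple of $h_k^{-2}\|w\|^2$. ∎

## 4. Refinement applications

Assumptions 1–3 are in force throughout this section.

### 4.1. Uniform refinement: layered coefficients and lower bounds

Here $V_k=W_k=U_k$. Fix a cell $T_*$ of $\mathcal U_0$. After a similarity transformation, its mesh hyperplanes $y_1\in h_k\mathbb Z$ are the hyperplanes $x_1\in h_k\mathbb Z$. Functions and sets on the real line will be viewed as functions and sets in $\mathbb R^n$ through the coordinate $x_1$.

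Let $\kappa>1$, let $N\ge2$ be a power of two, and put $p=1/N$. Define

$$
\bar\theta=\frac{1+\kappa^{-1}}2,\qquad \underline\theta=\frac2{1+\kappa},\qquad Q=\frac{\bar\theta}{\underline\theta}=\frac{(1+\kappa)^2}{4\kappa},
$$

$$
H=\Big(\frac{1-p}{\bar\theta}+\frac p{\underline\theta}\Big)^{-1},\qquad
\mu=\bar\theta-H=\bar\theta\,\frac{p(Q-1)}{1+p(Q-1)}.
$$

For levels $k_0<k_1<\dots<k_{M+1}\le J$, define the separation parameter

$$
\sigma=\max\Big\{h_{k_0},\ \max_{1\le i\le M+1}\ \frac1{h_{k_{i-1}}}\sum_{l=k_i}^J\sqrt{m_l}\,h_l\Big\}. \tag{8}
$$

We always require $\sigma\le1/(2N)$, so that $2Nh_{k_i}$ divides $h_{k_{i-1}}$.

**Definition 2 (Layered coefficient).** For $1\le i\le M$, let $\alpha_i$ have period $2Nh_{k_i}$, with

$$
\alpha_i=\kappa^{-1}\ \text{ on }[0,h_{k_i}),\qquad \alpha_i=1\ \text{ on }[h_{k_i},2h_{k_i}),\qquad \alpha_i=\bar\theta\ \text{ on }[2h_{k_i},2Nh_{k_i}).
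$$

Starting from $A_0=\mathbb R$, put

$$
Z_i=A_{i-1}\cap\{\alpha_i\ne\bar\theta\},\qquad A_i=A_{i-1}\setminus Z_i.
$$

The layered coefficient equals $\alpha_i$ on $Z_i$. On $A_M$ it alternates between $\kappa^{-1}$ and $1$ on the dyadic intervals of length $h_{k_{M+1}}$.

This coefficient takes only the values $\kappa^{-1}$ and $1$. The function $\alpha_i$ has mean $\bar\theta$ and harmonic mean $H$. The set $A_i$ has density $(1-p)^i$.

We first show that level $k_i-1$ barely detects the oscillation of $\alpha_i$.

**Lemma 5.** Let $k=k_i$ and $\ell=h_{k_{i-1}}$. Let $\varphi$ be smooth and supported in a fixed compact subset of the interior of $T_*$, with $|\nabla^r\varphi|\le\ell^{-r}$ for $r=0,1,2$. If $\sigma$ is small enough, then

$$
\Big|\int(\alpha_i-\bar\theta)\,\varphi\,\partial_1u\Big|\le C\sigma\|\nabla u\|\qquad(u\in U_{k-1}).
$$

*Proof.* Inside $T_*$, the mesh $\mathcal U_{k-1}$ is part of a lattice-periodic mesh of $\mathbb R^n$. Sum the translates of a nodal basis function over the lattice vectors parallel to $\{x_1=0\}$. The result is a one-dimensional hat function of $x_1$. Integrating over a period shows that the integral of the basis function in $x_2,\dots,x_n$ is a multiple of that hat function. Since $\alpha_i-\bar\theta$ has mean zero on each dyadic interval of length $h_{k-1}$,

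$$
\int(\alpha_i-\bar\theta)\,\partial_1u=0\qquad\text{if }u\in U_{k-1}\text{ is supported in the interior of }T_*. \tag{9}
$$

Split $\varphi$ into smooth pieces $\psi$ with $|\nabla^r\psi|\le C\ell^{-r}$. Choose them so that the cells meeting each support lie in a ball of radius $C\ell$, and these balls have bounded overlap. On each ball subtract the mean of $u$, so that $\|u\|\le C\ell\|\nabla u\|$ there. Write

$$
\psi\,\partial_1u=\partial_1I_{k-1}(\psi u)+\partial_1\big(\psi u-I_{k-1}(\psi u)\big)-u\,\partial_1\psi.
$$

The first term contributes zero, by (9). The second has $L^2$ norm at most $C(h_k/\ell)\|\nabla u\|$ on the ball. For the third, integrate by parts. The function $\alpha_i-\bar\theta$ has a primitive bounded by $h_k$, and $\|\nabla(u\,\partial_1\psi)\|\le C\ell^{-1}\|\nabla u\|$ on the ball. Sum over the balls by Cauchy–Schwarz and use $h_k\le\sigma\ell$. ∎

Define

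$$
\Gamma_N=\big(1+\sqrt{1-p}\big)^2\frac{\mu}{p\,\underline\theta}
=\big(1+\sqrt{1-p}\big)^2\frac{Q(Q-1)}{1+p(Q-1)}.
$$

**Lemma 6.** Fix $\kappa$, $N$, $\varepsilon>0$ and a ball $\mathcal B$ whose closure lies in the interior of $T_*$. There are $M$ and $\sigma_0>0$, depending only on these data, $\mathcal U_0$, $C_1$ and $c_1$, with the following property. Suppose that $\sigma\le\sigma_0$, that $m_{k_i}\ge m\ge1$ for $1\le i\le M$, and that $\theta$ agrees on $\mathcal B$ with the layered coefficient. Then

$$
\sqrt{\Gamma_N}\le\sqrt{(1+t)(\mathcal C_J-1)}+(\sqrt t+\varepsilon)\sqrt{\mathcal C_J},
\qquad t=\frac{C_1}{2m}\Big(1+\frac{4N^2}{\rho^2\mu}\Big). \tag{10}
$$

*Proof.* Fix $\chi\in C_c^\infty(\mathcal B)$ with $\int\chi^2=1$. Let $\zeta$ be a smooth $1$-periodic function with $0\le\zeta\le1$ that vanishes near the integers, and let $\bar\zeta$ be its mean. Constants in $O(\cdot)$ may depend on the fixed data and on $M,\chi,\zeta$. They do not depend on the levels, the numbers of steps or $\rho$.

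We repeatedly use one averaging fact. When a bounded function of period $d$ is integrated against a Lipschitz function $\varphi$ supported in $\mathcal B$, it may be replaced by its mean, with error $O(d\|\nabla\varphi\|_\infty)$.

*Step 1: a function of small energy.* Let $s(x_1)=(-1)^{\lfloor x_1/h_{k_0}\rfloor}$. Define $f$ by $f(0)=0$ and

$$
f'=s\,(1-p)^{-(i-1)/2}\,\underline\theta/\alpha_i\ \text{ on }Z_i,\qquad f'=0\ \text{ on }A_M.
$$

Then $|f'|$ has period $h_{k_0}$, and the alternating sign gives $f=O(\sigma)$. Put $v=I_J(\chi f)$. Since $f$ is affine on each finest cell, $\nabla v=\chi f'\mathbf e_1+O(\sigma)$ pointwise. The set $Z_i$ has density $p(1-p)^{i-1}$, and the mean of $1/\alpha_i$ on it is $1/\underline\theta$. Hence

$$
\|v\|_E^2=\underline\theta\,pM+O(\sigma). \tag{11}
$$

On $A_{i-1}$, the function $|f'|$ agrees with a function of period $2Nh_{k_i}$ and mean

$$
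g_i=\sum_{l=i}^Mp(1-p)^{l-i}(1-p)^{-(l-1)/2}.
$$

Summing the geometric series gives

$$
q_i:=(1-p)^{i-1}g_i^2=\big(1+\sqrt{1-p}\big)^2\big(1-(1-p)^{(M-i+1)/2}\big)^2. \tag{12}
$$

*Step 2: a chain stays close to $v$.* By Lemma 1, choose a chain for $v$ with $X\le\mathcal C_J\|v\|_E^2$. Equations (5) and (6) give $\|D_l^{-1}(v_l-v_{l-1})\|_E\le2\sqrt X$. By (4) and Assumption 3,

$$
\|v_l-v_{l-1}\|^2\le8c_1^{-1}\kappa\,m_lh_l^2X.
$$

Thus (8) implies

$$
\|v-v_{k_i-1}\|=O(\sigma h_{k_{i-1}})\sqrt X. \tag{13}
$$

*Step 3: a test function on each selected level.* Fix $1\le i\le M$, and write $k=k_i$ and $\ell=h_{k_{i-1}}$. Put

$$
\varphi=g_i\,\chi\,s\,\mathbf 1_{A_{i-1}}\,\zeta(x_1/\ell).
$$

This function is smooth, and $\nabla^r\varphi=O(\ell^{-r})$. Averaging first over the period $2Nh_k$ and then over the period $h_{k_0}$ gives

$$
\int\varphi^2\le q_i+O(\sigma),\qquad \int\varphi\,\partial_1v=\bar\zeta q_i+O(\sigma). \tag{14}
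$$

Define $y$ by $y(0)=0$ and $y'=1-H/\alpha_i$. Since $y'\le1$ and $y'$ has mean zero, $|y|\le2Nh_k$. Set $w=I_k(\varphi y)$. For small $\sigma$, this function is supported in $\mathcal B\cap A_{i-1}$, and pointwise

$$
w=\varphi y+O(\sigma h_k),\qquad \nabla w=\varphi y'\mathbf e_1+O(\sigma).
$$

On its support, $\theta_k=\alpha_i+O(\sigma)$. Indeed, $\theta=\alpha_i$ on $Z_i$, while on $A_i$ the coefficient has mean $\bar\theta$ and period $O(\sigma h_k)$. The mean of $\alpha_i(y')^2$ is $\bar\theta-H=\mu$. Using Assumption 2, we obtain

$$
\|w\|_E^2\le\mu\big(q_i+O(\sigma)\big),\qquad \frac{b_k(w)}{2m_k}\le t\mu\big(q_i+O(\sigma)\big). \tag{15}
$$

Since $\alpha_iy'=\mu+(\alpha_i-\bar\theta)$, Lemma 5 and (6) give

$$
a(v_{k-1},w)=\mu\int\varphi\,\partial_1v_{k-1}+O(\sigma)\sqrt X.
$$

Integration by parts and (13) allow us to replace $v_{k-1}$ by $v$ in the integral. By (14),

$$
a(v_{k-1},w)=\mu\bar\zeta q_i+O(\sigma)(1+\sqrt X). \tag{16}
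$$

*Step 4: summation.* Insert (15) and (16) into (7). This yields

$$
\bar\zeta\sqrt{\mu q_i}\le\sqrt{1+t}\,\|\xi_{k_i}\|_E+\sqrt t\,\|\eta_{k_i}\|_E+O(\sigma)(1+\sqrt X).
$$

Take the Euclidean norm over $i$ and divide by $\|v\|_E$. By (6), (11) and $\mathcal C_J\ge1$,

$$
\bar\zeta\Big(\frac{\mu}{p\,\underline\theta}\cdot\frac1M\sum_{i=1}^Mq_i\Big)^{1/2}
\le\sqrt{(1+t)(\mathcal C_J-1)}+\big(\sqrt t+O(\sigma)\big)\sqrt{\mathcal C_J}.
$$

By (12), the left side tends to $\sqrt{\Gamma_N}$ as $M\to\infty$ and $\bar\zeta\to1$. Choose $M$ and $\zeta$ so that it exceeds $\sqrt{\Gamma_N}-\varepsilon/2$. Then choose $\sigma_0$ so that the $O(\sigma)$ term is at most $\varepsilon/2$. ∎

**Theorem 1.** Consider uniform refinement, and fix $\kappa>1$, $C_1$ and $c_1$. There is a measurable coefficient $\theta:\Omega\to\{\kappa^{-1},1\}$ with the following property. For any smoothers satisfying Assumptions 1–3 with these constants, and for every constant number of steps $m_k=m$,

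$$
\liminf_{J\to\infty}\mathcal C_J\ge c\,\kappa\min\{\rho\sqrt m,\ \kappa\}, \tag{17}
$$

where $c>0$ depends only on $C_1$ and $\mathcal U_0$. Moreover,

$$
\liminf_{m\to\infty}\ \liminf_{J\to\infty}\ \gamma_J\ \ge\ \Big(\frac{\kappa^2-1}{\kappa^2+1}\Big)^2. \tag{18}
$$

*Proof.* Choose disjoint balls in $T_*$, one for each triple $(m,N,\varepsilon)$ with $1/\varepsilon\in\mathbb N$. For each ball, take $M$ and $\sigma_0$ from Lemma 6. Put $k_i=(i+1)d$, with $d$ so large that $2\sqrt m\,2^{-d}\le\sigma_0$. Use the corresponding layered coefficient in that ball, and set $\theta=1$ outside the balls. For every triple, (10) then holds for all sufficiently large $J$.

If $\kappa<6$, then (17) follows from $\mathcal C_J\ge1$. If $\kappa\ge6$, choose $N$ with

$$
N/2\le\min\{\rho\sqrt m,\kappa\}<N.
$$

Here $Q\ge2$ and $N\le2\kappa\le16(Q-1)$, so $\mu\ge1/34$. Consequently $t$ is bounded in terms of $C_1$, and $\Gamma_N\ge\kappa N/68$. Now (10) with $\varepsilon=1$ gives (17).

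For (18), take limits in (10) in the order $J\to\infty$, $m\to\infty$, $\varepsilon\to0$, $N\to\infty$. We have $t\to0$ and $\Gamma_N\to4Q(Q-1)$. The iterated lower limit of $\mathcal C_J$ is therefore at least

$$
1+4Q(Q-1)=(2Q-1)^2=\tfrac14(\kappa+\kappa^{-1})^2,
$$

which is equivalent to (18). ∎

By Lemma 4, estimate (17) applies to Schwarz smoothers of width $\rho$. With a single smoothing step, their worst-case $\mathcal C_J$ is at least $c\kappa\min\{\rho,\kappa\}$.

**Theorem 2.** Consider uniform refinement with a point smoother, or with a Schwarz smoother of fixed width. Let either $m_k=2^{J-k}$ (the variable V-cycle) or $m_k=1+k^2$. For every $\kappa>1$,

$$
\sup_{\theta,\,J}\ \gamma_J\ \ge\ \Big(\frac{\kappa^2-1}{\kappa^2+1}\Big)^2,
$$

where $\theta$ ranges over the coefficients with values in $\{\kappa^{-1},1\}$.

*Proof.* Fix $N$, $\varepsilon$ and a ball, and take $M$ and $\sigma_0$ from Lemma 6. It suffices to achieve $\sigma\le\sigma_0$ with $\min_im_{k_i}$ arbitrarily large. The limit argument of Theorem 1 then applies.

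For $m_k=1+k^2$, the series $\sum_l\sqrt{m_l}\,h_l$ converges and $m_k\to\infty$. The levels can therefore be chosen successively.

For $m_k=2^{J-k}$, put $d_i=2^{M+1-i}d$, $J=2d_0$ and $k_i=J-d_i$. Then $m_{k_i}\ge2^d$, $h_{k_0}=2^{-d_0}$, and

$$
\frac1{h_{k_{i-1}}}\sum_{l=k_i}^J\sqrt{m_l}\,h_l\le2\cdot2^{3d_i/2-d_{i-1}}\le2\cdot2^{-d/2}.
$$

Let $d\to\infty$. ∎

**Remark 1.** The deterioration requires more than two levels. The two-grid contraction number equals $\|(I-P_{k-1})S_k^{2m}(I-P_{k-1})\|_E$, which is non-increasing in $m$.

**Remark 2.** The schedule $1+k^2$ is proposed in [2] for smoothers that contain a solve on $V_0$. Those smoothers do not satisfy Assumption 3 uniformly in $k$, so Theorem 2 does not contradict the results of [2].

### 4.2. Local refinement: arbitrary hanging nodes and the upper bound

We return to the general spaces of Definition 1. Constants $c,C$ now depend only on $\mathcal U_0$, $C_1$ and $c_1$. We use two standard results.

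The first is the multilevel norm equivalence [4, 14]. For $v\in H_0^1(\Omega)$ and $w_k\in U_k$,

$$
\sum_{k\ge0}h_k^{-2}\inf_{u\in U_k}\|v-u\|^2\le C\|\nabla v\|^2,\qquad
\Big\|\nabla\sum_kw_k\Big\|^2\le C\sum_kh_k^{-2}\|w_k\|^2. \tag{19}
$$

The second is the martingale Carleson embedding theorem; see, for example, [13]. Suppose numbers $\nu_T\ge0$, indexed by the cells of all the meshes $\mathcal U_j$, satisfy $\sum_{T\subset T_0}\nu_T\le B|T_0|$ for every cell $T_0$. Then

$$\sum_T\nu_T\Big(\frac1{|T|}\int_Tf\Big)^2\le4B\|f\|^2\qquad(f\in L^2(\Omega)). \tag{20}
$$

For a vertex $z$ of $\mathcal U_j$, possibly on the boundary, let $\omega_{j,z}$ be the union of the cells containing $z$. Let $\mathcal M$ denote the Hardy–Littlewood maximal operator. The next lemma is a standard quasi-interpolation argument; compare [7].

**Lemma 7.** Every $v\in V_J$ has a chain such that

$$
\|\nabla v_0\|^2+\sum_{k=1}^Jh_k^{-2}\|v_k-v_{k-1}\|^2\le C\|\nabla v\|^2, \tag{21}
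$$

$$
\|\nabla v_j\|_{L^\infty(\omega_{j,z})}\le C\inf_{\omega_{j,z}}\mathcal M|\nabla v|. \tag{22}
$$

*Proof.* For each interior vertex $z$ of $\mathcal U_j$, choose a cell $T\in\mathcal U_j$ containing $z$. Whenever possible, choose it outside $\Omega_{j+1}$. Define $v_j(z)$ as the value at $z$ of the $L^2(T)$ projection of $v$ onto affine functions. Put $v_j=0$ on $\partial\Omega$.

The function $v$ is continuous, and it is affine on every cell of $\mathcal U_j$ outside $\Omega_{j+1}$. Hence $v_j=v$ on those cells. It follows that $v_J=v$ and $v_j-v_{j-1}\in W_j$.

The map $v\mapsto v_j$ is a uniformly $L^2$-bounded projection onto $U_j$, so (19) gives (21). Extend $v$ by zero outside $\Omega$. The $L^1$ Poincaré inequality, or Friedrichs' inequality near the boundary, bounds $|\nabla v_j|$ on $\omega_{j,z}$ by a constant times the mean of $|\nabla v|$ over a ball of radius $Ch_j$ containing the patch. This gives (22). ∎

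Write $\operatorname{osc}(f;\omega)=\inf_c\|f-c\|_{L^2(\omega)}$, where $c$ ranges over constants.

**Lemma 8.** Let $f_i$ be constant on the cells of $\mathcal U_i$, and put $F_j=\sum_{i\le j}f_i$. Then

$$
\sum_j\sum_z\operatorname{osc}(F_j;\omega_{j,z})^2\le C\sum_i\|f_i\|^2.
$$

*Proof.* For $j\ge i$, the oscillation of $f_i$ on $\omega_{j,z}$ vanishes unless $z$ lies on the boundary of a cell of $\mathcal U_i$. These patches have bounded overlap and cover a fraction at most $C2^{i-j}$ of each such cell. Thus

$$
\Big(\sum_z\operatorname{osc}(f_i;\omega_{j,z})^2\Big)^{1/2}\le C2^{(i-j)/2}\|f_i\|.
$$

The triangle inequality and Young's convolution inequality finish the proof. ∎

For a union $\omega$ of cells of $\mathcal U_{i-1}$, define the entropy increment

$$
\mathcal H_i(\omega)=\int_\omega(\theta_i\log\theta_i-\theta_{i-1}\log\theta_{i-1}).
$$

The inequality $x\log(x/y)-x+y\ge(\sqrt x-\sqrt y)^2$ gives the first estimate below. The second follows by telescoping, because $-1\le x\log x\le0$ on $(0,1]$:

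$$
\big\|\sqrt{\theta_i}-\sqrt{\theta_{i-1}}\big\|_{L^2(\omega)}^2\le\mathcal H_i(\omega),\qquad
\sum_{l\ge i}\mathcal H_l(\omega)\le|\omega|. \tag{23}
$$

Fix an integer $L\ge0$. For $0\le r\le L$ we use one of two families of weights:

$$
\text{(a)}\quad\beta_r=2^{(L+r)/2},\qquad\qquad\text{(b)}\quad\beta_r=\kappa.
$$

In either case put $B=\sum_{r=0}^L\beta_r$ and

$$
\nu_{j,z}=\beta_0\operatorname{osc}\big(\sqrt{\theta_j};\omega_{j,z}\big)^2+\sum_{r=1}^L\beta_r\mathcal H_{j+r}(\omega_{j,z}).
$$

For $\phi\in U_{j+L}$, define

$$
[\phi]_j^2=\int_\Omega\theta_{j+L}\big(|\nabla\phi|^2+h_j^{-2}\phi^2\big).
$$

The following estimate is the source of the factor $\sqrt m$.

**Lemma 9.** For either family of weights, every unit vector $\mathbf e$, and every $\phi\in U_{j+L}$ supported in $\omega_{j,z}$,

$$
\Big|\int\theta\,\mathbf e\cdot\nabla\phi\Big|^2\le C\,\nu_{j,z}\,[\phi]_j^2.
$$

*Proof.* Write $k=j+L$, $\omega=\omega_{j,z}$ and $F(\phi)=\int\theta\,\mathbf e\cdot\nabla\phi$.

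Consider first the weights (b). Since $\int\nabla\phi=0$,

$$
F(\phi)^2\le\kappa\operatorname{osc}(\theta_k;\omega)^2\|\phi\|_E^2.
$$

Orthogonality of successive cell averages gives

$$
\operatorname{osc}(\theta_k;\omega)^2=\operatorname{osc}(\theta_j;\omega)^2+\sum_{i=j+1}^k\|\theta_i-\theta_{i-1}\|^2_{L^2(\omega)}.
$$

The claim follows from (23) and the bound $|x-y|\le2|\sqrt x-\sqrt y|$ on $[0,1]$.

Now consider the weights (a). Let $\phi$ be the Riesz representative of $F$ among the admissible functions, in the norm $[\cdot]_j$. Then $F(\phi)=[\phi]_j^2$, and we must show that $[\phi]_j^2\le C\nu_{j,z}$.

*Step 1: truncation.* Obtain $\psi$ by truncating the nodal values of $\phi$ to $[-\lambda h_j,\lambda h_j]$. Differences of nodal values do not increase, so $|\nabla\psi|\le C|\nabla\phi|$ on every cell of $\mathcal U_k$.

Let $Y$ be the union of the cells on which $\psi\ne\phi$. The mean of $\phi^2$ on each of them is at least $c\lambda^2h_j^2$. Hence $\int_Y\theta\le C\lambda^{-2}[\phi]_j^2$, and

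$$
|F(\phi-\psi)|\le C\Big(\int_Y\theta\Big)^{1/2}\|\phi\|_E\le C\lambda^{-1}[\phi]_j^2.
$$

Fix $\lambda$ large enough that $F(\psi)\ge\frac12[\phi]_j^2$. Since $\|\psi\|_E\le C[\phi]_j$, there is a fixed $\delta\in(0,1]$ with

$$
\tfrac14[\phi]_j^2\le F(\psi)-\delta\|\psi\|_E^2. \tag{24}
$$

Let $G_i$ be the cellwise mean of $\nabla\psi$ on $\mathcal U_i$. The divergence theorem and $|\psi|\le\lambda h_j$ give

$$
|G_{j+r}|\le C_02^r\qquad(0\le r\le L). \tag{25}
$$

*Step 2: a convex function.* Put

$$
\Lambda(G)=\delta\,2^{-L/2}\big((1+|G|^2)^{3/4}-1\big),\qquad \Phi(x,G)=x\big(\Lambda(G)-\mathbf e\cdot G\big).
$$

We have $0\le\Lambda(G)\le\delta|G|^2$ and

$$
\nabla^2\Lambda(G)\ge\tfrac34\delta\,2^{-L/2}(1+|G|^2)^{-1/4}I.
$$

On the ball $|G|\le C_02^r$ with $r\le L$, it follows that $|\nabla\Lambda|\le C$ and $\nabla^2\Lambda\ge(c/\beta_r)I$. The second derivative of $\Phi(x,G)+C_*\beta_r\,x\log x$ in a direction $(\dot x,\dot G)$ is therefore at least

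$$
\frac{c\,x}{\beta_r}|\dot G|^2-C|\dot x||\dot G|+\frac{C_*\beta_r}{x}\dot x^2.
$$

For a sufficiently large fixed $C_*$, this function is convex on $\{x>0,\ |G|\le C_02^r\}$.

By (25), we can apply Jensen's inequality on each cell of $\mathcal U_{i-1}$ in $\omega$, with $i=j+r$. This gives

$$
\int_\omega\Phi(\theta_i,G_i)\ge\int_\omega\Phi(\theta_{i-1},G_{i-1})-C_*\beta_r\mathcal H_i(\omega).
$$

Sum over $r=1,\dots,L$. Since $G_k=\nabla\psi$,

$$
F(\psi)-\delta\|\psi\|_E^2\le-\int_\omega\Phi(\theta_k,G_k)
\le-\int_\omega\Phi(\theta_j,G_j)+C_*\sum_{r=1}^L\beta_r\mathcal H_{j+r}(\omega). \tag{26}
$$

*Step 3: the coarsest term.* We have $\int_\omega G_j=0$, $|G_j|\le C_0$ and $\Lambda(G_j)\ge c|G_j|^2/\beta_0$. For every constant $s$,

$$
|\theta_j-s^2|\le2\sqrt{\theta_j}\,\big|\sqrt{\theta_j}-s\big|+\big|\sqrt{\theta_j}-s\big|^2.
$$

By Young's inequality,

$$
-\int_\omega\Phi(\theta_j,G_j)\le\int_\omega\Big(|\theta_j-s^2||G_j|-\frac c{\beta_0}\theta_j|G_j|^2\Big)
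\le C\beta_0\big\|\sqrt{\theta_j}-s\big\|_{L^2(\omega)}^2.
$$

Minimize over $s$ and combine with (24) and (26). ∎

**Lemma 10.** For the chain of Lemma 7, let $g_{j,z}$ be the mean of $\nabla v_j$ on $\omega_{j,z}$. Then

$$
\sum_{j=0}^J\sum_z\nu_{j,z}|g_{j,z}|^2\le CB\|\nabla v\|^2.
$$

*Proof.* Let $T_0\in\mathcal U_{j_0}$, and let $\omega_0$ be the union of the cells of $\mathcal U_{j_0}$ that touch it. Every patch $\omega_{j,z}$ with $j\ge j_0$ and $z\in T_0$ lies in $\omega_0$.

The patches of one level have bounded overlap. By (23), the entropy terms of these $\nu_{j,z}$ sum to at most $CB|T_0|$. For the oscillation terms, apply Lemma 8 with

$$
f_{j_0}=\sqrt{\theta_{j_0}}\,\mathbf 1_{\omega_0},\qquad f_i=\big(\sqrt{\theta_i}-\sqrt{\theta_{i-1}}\big)\mathbf 1_{\omega_0}\quad(i>j_0),
$$

and use (23) again. Altogether,

$$
\sum_{j\ge j_0}\sum_{z\in T_0}\nu_{j,z}\le CB|T_0|.
$$

Assign each $\nu_{j,z}$ to one cell $T\in\mathcal U_j$ containing $z$. By (22), $|g_{j,z}|$ is at most a constant times the mean of $\mathcal M|\nabla v|$ on $T$. Apply (20) and the $L^2$ boundedness of $\mathcal M$. ∎

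**Theorem 3.** Let $\theta$ be scalar and measurable with $\kappa^{-1}\le\theta\le1$. Let the spaces be as in Definition 1, and let Assumptions 1–3 hold. If $1\le m_k\le m$ for all $k$, then

$$
\mathcal C_J\le C\,\kappa\min\{\sqrt m,\ \kappa\log(2m),\ J\},
$$

where $C$ depends only on $\mathcal U_0$, $C_1$ and $c_1$.

*Proof.* Take the chain of Lemma 7. Assumption 2 and the inverse inequality give $b_k(w)\le Ch_k^{-2}\|w\|^2$. By (4), (5) and (21),

$$
X\le C\|\nabla v\|^2+2\sum_{k=1}^J\|D_kv_{k-1}\|_E^2. \tag{27}
$$

Each term of the sum is at most $\|\nabla v_{k-1}\|^2\le C\|\nabla v\|^2$, by (19) and (21). Since $\|\nabla v\|^2\le\kappa\|v\|_E^2$, Lemma 1 gives $\mathcal C_J\le C\kappa J$.

For the other two bounds, let $L\ge0$ be the least integer with $4^L\ge m$. The levels $k\le L$ contribute at most $CL\|\nabla v\|^2$ to (27). For $k>L$ put $j=k-L$. By (19) and (21),

$$
\sum_{k>L}\|v_{k-1}-v_{k-L}\|_E^2\le C(L+1)\|\nabla v\|^2. \tag{28}
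$$

It remains to estimate

$$
\|D_kv_j\|_E=\sup_{0\ne\phi\in W_k}\frac{a(v_j,\phi)}{\|D_k^{-1}\phi\|_E}.
$$

Since $h_j^{-2}\le h_k^{-2}/m_k$, estimate (4) and Assumption 3 give $[\phi]_j\le C\|D_k^{-1}\phi\|_E$.

Let $\lambda_z$ be the hat functions of all vertices of $\mathcal U_j$, and put $\phi_z=I_k(\lambda_z\phi)$. Then $\phi=\sum_z\phi_z$, and $\phi_z\in U_k$ is supported in $\omega_{j,z}$. Scaling on each cell of $\mathcal U_k$ shows that $\sum_z[\phi_z]_j^2\le C[\phi]_j^2$. Write

$$
a(v_j,\phi)=\sum_z\int\theta\,(\nabla v_j-g_{j,z})\cdot\nabla\phi_z+\sum_z\int\theta\,g_{j,z}\cdot\nabla\phi_z.
$$

Use $\theta\le1$ in the first sum and Lemma 9 in the second. Cauchy–Schwarz then yields

$$
\|D_kv_j\|_E^2\le C\sum_z\Big(\operatorname{osc}(\nabla v_j;\omega_{j,z})^2+\nu_{j,z}|g_{j,z}|^2\Big).
$$

Sum over $k$. Lemma 8, applied with $f_0=\nabla v_0$ and $f_i=\nabla(v_i-v_{i-1})$, bounds the oscillation terms by $C\|\nabla v\|^2$. Lemma 10 bounds the other terms by $CB\|\nabla v\|^2$. Since $B\ge L+1$, estimates (27) and (28) give

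$$
X\le CB\|\nabla v\|^2\le CB\kappa\|v\|_E^2.
$$

For the weights (a), $B\le C2^L\le C\sqrt m$. For the weights (b), $B=\kappa(L+1)\le C\kappa\log(2m)$. Lemma 1 completes the proof. ∎

Lemma 4 and Theorems 1 and 3 now give the main result.

**Theorem 4.** Fix a point smoother and use $m$ steps on every level. Then (1) holds for all $\kappa\ge1$ and $m\ge1$, with constants depending only on the initial mesh and the damping. The supremum may be taken over uniform refinements alone, or over all refinements in Definition 1. In particular,

$$
c\,\kappa\sqrt m\ \le\ \sup_{\theta,\,J}\ \frac1{1-\gamma_J}\ \le\ C\,\kappa\sqrt m\qquad(1\le m\le\kappa^2).
$$

For the coefficient of Theorem 1 under uniform refinement, for $m\le\kappa^2$ and all sufficiently large $J$, the value of $\mathcal C_J$ with $m$ steps is at least $c\sqrt m$ times its value with one step.

## 5. Conclusions

For measurable scalar coefficients and point smoothers, the worst-case value of $1/(1-\gamma_J)$ has order $\kappa\sqrt m$ up to $m=\kappa^2$. A bounded number of smoothing steps is therefore optimal in the worst case, up to a constant factor, even when the cost of smoothing is ignored. The variable V-cycle has at least quadratic dependence on the contrast. With local smoothing, arbitrary hanging nodes do not change the order of the upper bound.

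The results have three limitations.

- For $m>\kappa^2$, a factor $\log(2m)$ separates the two sides of (1), and the constant in (18) is not shown to be optimal.
- No matching upper bound is proved for the variable V-cycle or for Schwarz smoothers of large width.
- The lower bound of order $\kappa\sqrt m$ needs deep hierarchies. By Theorem 3 it cannot occur with fewer than $c\sqrt m$ levels.
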